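# Sharp Stability of Gibbs Posteriors from the Wasserstein Loss in Negative Sobolev Norms

Claude

*Autonomous unpublished manuscript*

**Abstract.** The quadratic Wasserstein loss is used in Bayesian full-waveform inversion partly because it suppresses high-frequency noise. The available stability theorem, due to Dunlop and Yang, bounds the Hellinger distance between two Gibbs posteriors by the $\dot H^{-1}$ distance between the data. We determine the optimal stability exponent in every negative Sobolev norm. For time traces, the posterior is Lipschitz in the $H^{-2}$ norm of the normalized data, and Hölder with exponent $2/s$ in $H^{-s}$ for $s>2$. This is optimal for every model whose posterior depends on the data. For transport in two or more dimensions, the Lipschitz threshold is $H^{-3/2}$ and the optimal exponent beyond it is $4/(2s+1)$. The same estimates hold for the raw data when the normalization is affine on the range of the data. For every other normalization even continuity can fail, so the original theorem needs a correction in that case.

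## 1. Introduction

Full-waveform inversion (FWI) estimates subsurface wave speeds by matching simulated seismograms to recorded ones. Recordings are noisy, and the loss used for the comparison determines how much of the noise reaches the estimate. The quadratic Wasserstein distance $W_2$ is attractive because rapid oscillations can be cancelled by moving mass over short distances [6]. This effect is usually quantified by comparing $W_2$ with the $\dot H^{-1}$ norm [7, 15]. Since seismograms change sign, they are first turned into probability densities by an operator $P_\sigma$, built from a linear, exponential or softplus function $\sigma$ [8, 16].

Motamed and Appelö [14] brought the Wasserstein loss into Bayesian inversion, and Dunlop and Yang [5] studied the resulting Gibbs posterior $\pi^y$ on function space. Their main stability result [5, Theorem 4.6] states that, for bounded data and under a moment condition on the prior,
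$$
d_{\mathrm H}(\pi^y,\pi^{y'})\le C\|y-y'\|_{L^2(D;\dot H^{-1}(T))}. \tag{1.1}
$$
Here $D$ indexes the traces and $T\subset\mathbb R^p$ is the domain on which mass is transported. The recent robustness analysis of Sinkhorn–Gibbs posteriors by Huerta and Motamed [10] is also based on an $H^{-1}$ estimate. The general theory [4, 12, 17, 18] converts perturbations of the loss into perturbations of the posterior, but it does not identify the weakest data norm that controls a given loss. We know of no earlier Lipschitz estimate for $\pi^y$ in a Sobolev norm weaker than the one in (1.1).

We go beyond [5] in three ways. First, we prove that for every $s\ge0$
$$
d_{\mathrm H}(\pi^y,\pi^{y'})\le C\|P_\sigma y-P_\sigma y'\|_{L^2(D;H^{-s})}^{\theta_p(s)},
\qquad
\theta_p(s)=\begin{cases}\min\{1,\,2/s\},&p=1,\\[2pt] \min\{1,\,4/(2s+1)\},&p\ge2.\end{cases} \tag{1.2}
$$
Trace-by-trace FWI is the case $p=1$. There the order of the Lipschitz estimate doubles, and our moment condition is weaker than that of [5]. For $p\ge2$ we need no moment or growth condition, except that the forward map is assumed bounded at the endpoint $s=3/2$.

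Second, we show that $\theta_p(s)$ cannot be increased whenever it is below one. For $p=1$ this holds for every nontrivial model with a strictly increasing $\sigma$. For $p\ge2$ it holds over the class of models considered in [5].

Third, we determine when $P_\sigma y-P_\sigma y'$ may be replaced by $y-y'$. This is possible for all models if and only if $\sigma$ is affine on the range of the data. In particular, (1.1) is false in general for the exponential and softplus normalizations. For smooth nonlinear $\sigma$ we prove a substitute with an additional quadratic term.

Several ingredients come from earlier work. Chizat et al. [3] controlled increments of $W_2^2$ by convex Lipschitz test functions, and in this way doubled the exponent in the convergence rate of the empirical cost. Manole et al. [13] linearized $W_2^2$ through the Kantorovich potential. Engquist, Ren and Yang [7] used the regularity of that potential to explain the smoothing effect of $W_2$ in deterministic inversion. Our endpoint estimate relies on Caffarelli's boundary regularity theorem [2], and our multidimensional example uses the anisotropic scaling behind Wang's counterexamples for the Monge–Ampère equation [20].

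Section 2 collects the facts we need about Sobolev norms and optimal transport, and Section 3 defines the posterior. Section 4 proves (1.2) as Theorem 4.6 and applies it to FWI. Section 5 contains the examples that establish optimality, and Section 6 concludes.

## 2. Background

Throughout, $T\subset\mathbb R^p$ is nonempty, bounded, open and convex. When $p=1$ we write $T=(0,L)$.

### 2.1. Negative Sobolev Norms

We extend $h\in L^2(T)$ by zero and set, for $s\ge0$,
$$
\|h\|_{-s}^2=\int_{\mathbb R^p}(1+|\xi|^2)^{-s}|\hat h(\xi)|^2\,d\xi ,
$$
where the Fourier transform is unitary. The norm of $H^s(T)$ is the infimum of the $H^s(\mathbb R^p)$ norms of all extensions. Duality and Hölder's inequality give
$$
\Big|\int_T\varphi h\Big|\le\|\varphi\|_{H^s(T)}\|h\|_{-s},
\qquad
\|h\|_{-s'}\le\|h\|_{L^2}^{1-s'/s}\|h\|_{-s}^{s'/s}\quad(0<s'\le s). \tag{2.1}
$$

Let $\mathcal N$ be the inverse of $-\Delta$ with Neumann boundary conditions, acting on functions of mean zero. For such functions define
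$$
\|h\|_{\dot H^{-1}}^2=\int_Th\,\mathcal Nh,\qquad \|h\|_{\dot H^{-2}}=\|\mathcal Nh\|_{L^2(T)} .
$$
The first is the norm in (1.1). With constants depending only on $T$,
$$
\|h\|_{\dot H^{-1}}\asymp\|h\|_{-1},\qquad \|h\|_{\dot H^{-2}}\le C\|h\|_{-2}. \tag{2.2}
$$
The first relation follows from Poincaré's inequality. The second follows from $\|\mathcal Nh\|_{L^2}^2=\int h\,\mathcal N^2h$, because $\mathcal N$ is bounded from $L^2$ to $H^2$ on a convex domain [9, §3.2].

### 2.2. The Quadratic Wasserstein Distance and Its Potentials

For probability densities $\mu,\rho$ on $T$ we write
$$
\mathcal E_\mu(\rho)=\tfrac12W_2(\mu,\rho)^2=\min_\gamma\int\tfrac12|t-t'|^2\,\gamma(dt,dt'),
$$
where $\gamma$ ranges over the couplings of $\rho$ and $\mu$. Since $T$ is bounded, $W_2$ metrizes weak convergence. We use three known results.

**Theorem 2.1** (Brenier [1]; see [19]). *There is a convex $\phi:\mathbb R^p\to\mathbb R$, with $\nabla\phi\in\overline T$ almost everywhere, such that $\nabla\phi$ pushes $\rho$ forward to $\mu$. This map is optimal.*

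We call $\psi=\frac12|t|^2-\phi$ a *potential from $\rho$ to $\mu$*. When $p=1$, let $F_\rho$ denote the distribution function of $\rho$ and $q_\rho$ its quantile function. Then $\phi'=q_\mu\circ F_\rho$ holds $\rho$-almost everywhere, and $W_2(\mu,\rho)=\|q_\mu-q_\rho\|_{L^2(0,1)}$ [19, §2.2].

**Theorem 2.2** (Peyre [15]). *If $\rho,\rho'$ are bounded probability densities on $T$ and $\rho,\rho'\ge a>0$, then $W_2(\rho,\rho')\le a^{-1/2}\|\rho-\rho'\|_{\dot H^{-1}}$.*

**Theorem 2.3** (Caffarelli [2]; see also [11, Theorem 1.1 and §3]). *If $\Lambda^{-1}\le\mu,\rho\le\Lambda$ on $T$, then $\|\nabla\phi\|_{C^\alpha(\overline T)}\le C$, where $\alpha\in(0,1)$ and $C$ depend only on $T$ and $\Lambda$.*

## 3. The Bayesian Approach

We work in the framework of [5], with the inverse temperature written explicitly.

### 3.1. Data and Loss Functions

Let $(D,\lambda)$ be a measure space with $0<\lambda(D)<\infty$. For $h$ on $D\times T$ write $h_x=h(x,\cdot)$ and
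$$
\|h\|_{D,-s}^2=\int_D\|h_x\|_{-s}^2\,\lambda(dx).
$$
Let $Y_0$ consist of those $y\in L^\infty(D\times T)$ with $\int_Ty_x=0$ for almost every $x$. Fix a compact interval $I$ with $0$ in its interior, and let $Y_I$ be the set of $y\in Y_0$ with values in $I$.

Given a continuous $\sigma:\mathbb R\to(0,\infty)$, define
$$
(P_\sigma y)(x,t)=\frac{\sigma(y(x,t))}{\int_T\sigma(y(x,t'))\,dt'} .
$$
There are constants $0<b_-\le b$, depending only on $\sigma$, $I$ and $T$, such that $b_-\le P_\sigma y\le b$ for all $y\in Y_I$.

The prior $\pi_0$ is a probability measure on a measurable space $X$. The forward map $\mathcal G:X\to Y_0$ is assumed to be jointly measurable in $(u,x,t)$. The almost sure continuity assumed in [5] provides such a version. Put $\mu_{u,x}=(P_\sigma\mathcal G(u))_x$. For each fixed $u$, these densities are bounded above and away from zero, uniformly in $x$. The Wasserstein loss is
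$$
\Phi(u;y)=\int_D\mathcal E_{\mu_{u,x}}\big((P_\sigma y)_x\big)\,\lambda(dx).
$$
For comparison we also consider the loss $\Phi_{\dot H^{-1}}(u;y)=\frac12\int_D\|\mathcal G(u)_x-y_x\|_{\dot H^{-1}}^2\,\lambda(dx)$.

### 3.2. The Gibbs Posterior Distribution

For $\beta>0$ the posterior is
$$
\pi^y(du)=Z(y)^{-1}e^{-\beta\Phi(u;y)}\pi_0(du),
$$
where $Z(y)$ is the normalizing constant. It exists for every prior, because
$$
0\le\Phi\le\tfrac12\lambda(D)\operatorname{diam}(T)^2. \tag{3.1}
$$
The Hellinger distance is $d_{\mathrm H}(\pi,\pi')=\|\sqrt{d\pi/d\pi_0}-\sqrt{d\pi'/d\pi_0}\|_{L^2(\pi_0)}$. It dominates $|\pi(A)-\pi'(A)|$ for every measurable set $A$.

## 4. Well-posedness of the Gibbs Posterior

The proof of (1.1) in [5] uses the triangle inequality for $W_2$, and so it cannot give a norm weaker than $\dot H^{-1}$. We instead test the data perturbation against a potential. Each derivative of the potential then weakens the data norm by one order.

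### 4.1. Notation, Assumptions and Supporting Lemmas

Let $s_*=2$ if $p=1$ and $s_*=3/2$ if $p\ge2$, so that $\theta_p(s)=1$ exactly when $s\le s_*$. We call $\mathcal G$ *bounded* if $\sup_u\|\mathcal G(u)\|_{L^\infty}<\infty$. Put $J(u,x)=\int_T\mu_{u,x}(t)^{-1}dt$.

**Assumptions 4.1.** Given $s\ge0$, we require the following.

1. If $p=1$, then $\int_X\int_DJ\,d\lambda\,d\pi_0<\infty$.
2. If $p\ge2$ and $s=3/2$, then $\mathcal G$ is bounded.

Nothing is required when $p\ge2$ and $s\neq3/2$. The hypothesis of [5, Theorem 4.6] makes $\|1/P_\sigma\mathcal G(u)\|_{L^\infty}$ square integrable under $\pi_0$, so it implies the first condition.

The first lemma is a version of the standard perturbation bound for posteriors; compare [4, 17, 18].

**Lemma 4.2.** *Let $\Phi_0,\Phi_1:X\to[0,\infty)$ be measurable, with $V=\Phi_1-\Phi_0\in L^2(\pi_0)$. Let $\nu_i\propto e^{-\beta\Phi_i}\pi_0$ be the associated probability measures, and put $Z_*=\int e^{-\beta\max\{\Phi_0,\Phi_1\}}d\pi_0$. Then for every $c\in\mathbb R$,*
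$$
d_{\mathrm H}(\nu_0,\nu_1)\le\frac\beta2\min\Big\{\|V-c\|_{L^\infty(\pi_0)},\;Z_*^{-1/2}\|V-c\|_{L^2(\pi_0)}\Big\}.
$$

*Proof.* For $\tau\in[0,1]$ let $\nu_\tau\propto e^{-\beta(\Phi_0+\tau V)}\pi_0$ and $v_\tau=(d\nu_\tau/d\pi_0)^{1/2}$. Then $v_\tau^2\le Z_*^{-1}$. By dominated convergence, $v_\tau$ is a $C^1$ curve in $L^2(\pi_0)$ with
$$
\partial_\tau v_\tau=-\tfrac\beta2\Big(V-\int V\,d\nu_\tau\Big)v_\tau .
$$
Hence $\|\partial_\tau v_\tau\|_{L^2(\pi_0)}\le\frac\beta2\|V-c\|_{L^2(\nu_\tau)}$. Integrating in $\tau$ gives both bounds. ∎

The next lemma is the usual subgradient inequality from Kantorovich duality.

**Lemma 4.3.** *Let $\phi:\mathbb R^p\to\mathbb R$ be convex, suppose that $\nabla\phi$ pushes $\rho$ to $\mu$, and put $\psi=\frac12|t|^2-\phi$. For every probability density $\rho'$ on $T$,*
$$
\mathcal E_\mu(\rho')-\mathcal E_\mu(\rho)\ge\int_T\psi\,(\rho'-\rho). \tag{4.1}
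$$
*Consequently, if $\tilde\psi$ is a potential from $\rho'$ to $\mu$ and $h=\rho'-\rho$, then*
$$
|\mathcal E_\mu(\rho')-\mathcal E_\mu(\rho)|\le\max\Big\{\Big|\int_T\psi h\Big|,\Big|\int_T\tilde\psi h\Big|\Big\}. \tag{4.2}
$$

*Proof.* Put $\psi^c(t')=\frac12|t'|^2-\phi^*(t')$, where $\phi^*$ is the convex conjugate. Young's inequality gives $\psi(t)+\psi^c(t')\le\frac12|t-t'|^2$, with equality when $t'=\nabla\phi(t)$. In particular $\psi^c\in L^1(\mu)$, and
$$
\mathcal E_\mu(\rho')\ge\int\psi\rho'+\int\psi^c\mu,\qquad \mathcal E_\mu(\rho)\le\int\psi\rho+\int\psi^c\mu .
$$
Subtracting gives (4.1). Exchanging $\rho$ and $\rho'$ then gives (4.2). ∎

We now estimate the potentials. In the rest of this section their additive constant is chosen so that they vanish at a fixed point of $T$. They are then bounded in $W^{1,\infty}(T)$ by a constant depending only on $T$.

**Lemma 4.4.** *Let $p=1$. Let $\mu,\rho$ be bounded above and away from zero, with $\rho\le b$, and let $\psi$ be the potential from $\rho$ to $\mu$. Then*
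$$
\|\psi''\|_{L^2(T)}^2\le b\int_T\frac{dt}{\mu}-L ,
$$
*and $|\int_T\psi h|\le\|\psi''\|_{L^2}\|h\|_{\dot H^{-2}}$ for every $h\in L^2(T)$ of mean zero.*

*Proof.* The map $S=q_\mu\circ F_\rho$ is an increasing bi-Lipschitz bijection of $[0,L]$, and $\mu(S)S'=\rho$ almost everywhere. Therefore
$$
\int_T(S')^2=\int_T\frac{\rho\,S'}{\mu(S)}\le b\int_T\frac{S'}{\mu(S)}=b\int_T\frac{dt}\mu .
$$
Since $\psi''=1-S'$ and $\int_TS'=L$, the first claim follows. Both $\psi'=t-S$ and $(\mathcal Nh)'$ vanish at $0$ and $L$. Two integrations by parts give $\int\psi h=-\int\psi''\,\mathcal Nh$, which proves the second claim. ∎

**Lemma 4.5.** *Let $p\ge1$, and let $\psi$ be a potential between two probability densities on $T$.*

1. *If $0\le s<3/2$, then $\|\psi\|_{H^s(T)}\le C(T,s)$.*
2. *If both densities lie in $[\Lambda^{-1},\Lambda]$, then $\|\psi\|_{H^{3/2}(T)}\le C(T,\Lambda)$.*
3. *If $s>3/2$ and $\theta=4/(2s+1)$, then $|\int_T\psi h|\le C(T,s)\|h\|_{L^\infty}^{1-\theta}\|h\|_{-s}^{\theta}$ for all $h\in L^\infty(T)$.*

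*Proof.* The Hessian of $\phi$ is a positive semidefinite matrix of measures, so its total variation is controlled by its trace. For a smooth compactly supported $\tilde\chi\ge0$ we have
$$
\int\tilde\chi\,d(\Delta\phi)=-\int\nabla\tilde\chi\cdot\nabla\phi\le C(T,\tilde\chi).
$$
Fix $\chi\in C_c^\infty(\mathbb R^p)$ equal to one on $T$, and put $g=\chi\psi$. Then $g$ is supported in a fixed compact set, and
$$
\|g\|_{W^{1,\infty}}+|\nabla^2g|(\mathbb R^p)\le C(T). \tag{4.3}
$$

Let $g=\sum_{j\ge0}g_j$ be an inhomogeneous Littlewood–Paley decomposition. Bernstein's inequalities and (4.3) give $\|g_j\|_{L^1}\le C4^{-j}$ and $\|g_j\|_{L^\infty}\le C2^{-j}$. Hence $\|g_j\|_{L^2}\le C2^{-3j/2}$, and so $\|g_j\|_{H^s}\le C2^{(s-3/2)j}$. Summing over $j$ proves part 1.

For part 3, the same bounds give
$$
\Big|\int_T\psi h\Big|\le C\sum_{j\in\mathbb Z}\min\big\{2^{(s-3/2)j}\|h\|_{-s},\;4^{-j}\|h\|_{L^\infty}\big\}.
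$$
For $h\ne0$, split the sum where $2^{(s+1/2)j}=\|h\|_{L^\infty}/\|h\|_{-s}$. Each of the two geometric series is at most $C\|h\|_{L^\infty}^{1-\theta}\|h\|_{-s}^\theta$.

For part 2, (4.3) gives $\|\nabla g(\cdot+z)-\nabla g\|_{L^1}\le C|z|$, while Theorem 2.3 gives $|\nabla\psi(t)-\nabla\psi(t')|\le C|t-t'|^\alpha$ on $T$. We apply one bound to each factor of the square:
$$
\int_T\int_T\frac{|\nabla\psi(t)-\nabla\psi(t')|^2}{|t-t'|^{p+1}}\,dt\,dt'
\le C\int_{|z|\le\operatorname{diam}T}|z|^{\alpha-p}\,dz<\infty .
$$
On a bounded Lipschitz domain, this seminorm and the $H^1$ norm together control the $H^{3/2}$ norm [9, §1.4]. ∎

### 4.2. Well-posedness

**Theorem 4.6** (Well-posedness). *Let $s\ge0$ and let Assumptions 4.1 hold. There is $C<\infty$ such that for all $y,y'\in Y_I$,*
$$
d_{\mathrm H}(\pi^y,\pi^{y'})\le C\,\|P_\sigma y-P_\sigma y'\|_{D,-s}^{\theta_p(s)}, \tag{4.4}
$$
*where $\theta_p$ is defined in (1.2). If $p\ge2$, or if $\mathcal G$ is bounded, one may take $C=\beta C'$ with $C'$ independent of $\beta$ and of the prior.*

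*Proof.* Put $h=P_\sigma y'-P_\sigma y$, so that $|h|\le b$, and put $V=\Phi(\cdot\,;y')-\Phi(\cdot\,;y)$.

*Case $p=1$.* By (4.2) and Lemma 4.4,
$$
|V(u)|\le\int_D\big(bJ(u,x)-L\big)^{1/2}\|h_x\|_{\dot H^{-2}}\,\lambda(dx). \tag{4.5}
$$
The Cauchy–Schwarz inequality, (2.2) and Assumptions 4.1 give $\|V\|_{L^2(\pi_0)}\le C\|h\|_{D,-2}$. By (3.1), the constant $Z_*$ in Lemma 4.2 is bounded below independently of $y$ and $y'$. This proves (4.4) for $s=2$, and hence for $s\le2$. For $s>2$, (2.1) and Hölder's inequality give
$$
\|h\|_{D,-2}\le\|h\|_{L^2(D\times T)}^{1-2/s}\|h\|_{D,-s}^{2/s}\le C\|h\|_{D,-s}^{2/s}.
$$
If $\mathcal G$ is bounded, then so is $J$, and we may use the $L^\infty$ bound of Lemma 4.2 instead.

*Case $p\ge2$.* Write $\theta=\theta_p(s)$. By (4.2), (2.1) and Lemma 4.5,
$$
|V(u)|\le C\int_D\|h_x\|_{-s}^\theta\,\lambda(dx)\le C\lambda(D)^{1-\theta/2}\|h\|_{D,-s}^\theta
$$
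for every $u$. When $s=3/2$, the boundedness of $\mathcal G$ provides a single $\Lambda$ for all the densities involved. The $L^\infty$ bound of Lemma 4.2 completes the proof. ∎

We next express the estimate in terms of the raw data.

**Corollary 4.7.** *Let Assumptions 4.1 hold, let $y,y'\in Y_I$, and put $\eta=y'-y$.*

1. *If $\sigma$ is affine on $I$, then $d_{\mathrm H}(\pi^y,\pi^{y'})\le C\|\eta\|_{D,-s}^{\theta_p(s)}$.*
2. *If $\sigma\in C^2(I)$ and $s\le s_*$, then*
$$
d_{\mathrm H}(\pi^y,\pi^{y'})\le C\big(\|\sigma'(y)\eta\|_{D,-s}+\|\eta\|_{L^2(D\times T)}^2\big).
$$

*The constants do not depend on $y$ or $y'$.*

*Proof.* Suppose that $\sigma(z)=\gamma+\alpha z$ on $I$. The data have mean zero, so $P_\sigma y'-P_\sigma y=\alpha\eta/(\gamma|T|)$. Part 1 follows.

For part 2, fix $u$ and $x$, and suppress $x$ in the notation. Let $\psi$ be either potential in (4.2), and put $\bar\psi=\psi-\int\psi\,P_\sigma y$. Since $\int\bar\psi\,\sigma(y)=0$,
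$$
\int_T\psi\,(P_\sigma y'-P_\sigma y)=\frac{\int_T\bar\psi\,(\sigma(y')-\sigma(y))}{\int_T\sigma(y')} .
$$
By Taylor's formula, the absolute value of the right side is at most
$$
C\big(\|\bar\psi\|_{H^s(T)}\|\sigma'(y)\eta\|_{-s}+\|\bar\psi\|_{L^\infty(T)}\|\eta\|_{L^2(T)}^2\big).
$$
Here $\|\bar\psi\|_{L^\infty(T)}\le C$. By Lemmas 4.4 and 4.5, $\|\bar\psi\|_{H^s(T)}$ is at most $C(1+J(u,x))^{1/2}$ if $p=1$, and at most $C$ if $p\ge2$. Integrate over $D$ and apply Lemma 4.2 as before. ∎

The $\dot H^{-1}$ loss also gains an order over the estimate in [5], and it does so in every dimension.

**Proposition 4.8.** *Suppose that $\int\|\mathcal G(u)\|_{L^2(D\times T)}^2\,\pi_0(du)<\infty$. For $y,y'\in Y_I$, the Hellinger distance between the posteriors defined by $\Phi_{\dot H^{-1}}$ is at most $C\|y-y'\|_{D,-2}$.*

*Proof.* Expanding the square gives
$$
\Phi_{\dot H^{-1}}(u;y')-\Phi_{\dot H^{-1}}(u;y)=c-\langle\mathcal G(u),\mathcal N(y'-y)\rangle_{L^2(D\times T)},
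$$
where $c$ does not depend on $u$. On $Y_I$ we have $\Phi_{\dot H^{-1}}\le C(1+\|\mathcal G(u)\|_{L^2}^2)$, which bounds $Z_*$ from below. Apply Lemma 4.2 and (2.2). ∎

### 4.3. Application to Full Waveform Inversion

In [5, §4.3], $\mathcal G$ maps the state parameter to acoustic traces on a time interval, and it is assumed to be bounded. Under that assumption Theorem 4.6 applies with $p=1$ to every prior, including Gaussian and level-set priors. For the linear normalization the constant is explicit.

**Corollary 4.9.** *Let $T=(0,L)$, $\gamma>0$ and $0<\kappa<1$. Suppose that $\sigma(z)=\gamma+z$ for $|z|\le\kappa\gamma$, and that $y,y'\in Y_0$ and all $\mathcal G(u)$ are bounded in absolute value by $\kappa\gamma$. Then, for every prior,*
$$
d_{\mathrm H}(\pi^y,\pi^{y'})\le\frac{\beta}{2\gamma}\sqrt{\frac{\kappa}{(1-\kappa)L}}\int_D\|y_x-y'_x\|_{\dot H^{-2}}\,\lambda(dx).
$$

*Proof.* We may take $b=(1+\kappa)/L$. Write $\mu_{u,x}=(1+z)/L$, where $|z|\le\kappa$ and $\int_Tz=0$. The inequality $(1+z)^{-1}\le(1-z)/(1-\kappa^2)$ gives $J\le L^2/(1-\kappa^2)$. Hence $bJ-L\le L\kappa/(1-\kappa)$. Insert this and $h=(y'-y)/(\gamma L)$ into (4.5), and apply Lemma 4.2. ∎

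Thus a cosine mode of fixed amplitude and frequency $n$ moves the posterior by $O(n^{-2})$, whereas (1.1) gives $O(n^{-1})$.

## 5. Examples and Optimality

We first show that the exponents in Theorem 4.6 are optimal for $p=1$, and then for $p\ge2$. We then show that the affine hypothesis in Corollary 4.7 is necessary.

### 5.1. Oscillatory Noise on a Time Interval

Call the model *trivial* if $P_\sigma\mathcal G(u)$ is $\pi_0$-almost surely equal to one fixed element of $L^1(D\times T)$. For a trivial model, $\pi^y=\pi_0$ for all $y$.

**Theorem 5.1** (Optimality for $p=1$). *Let $p=1$, let $\sigma$ be strictly increasing on $I$, and let the model be nontrivial. Let $y\in Y_0$ take values in a compact subset of the interior of $I$. There are $y_n\in Y_I$ such that*
$$
\liminf_{n\to\infty}n^2d_{\mathrm H}(\pi^y,\pi^{y_n})>0,
\qquad
\|P_\sigma y_n-P_\sigma y\|_{D,-s}\le C_sn^{-s}\quad\text{for all }s\ge0 .
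$$
*In particular, for $s>2$, (4.4) fails with every exponent greater than $2/s$.*

*Proof.* Write $\rho=P_\sigma y$ and $S_{u,x}=q_{\mu_{u,x}}\circ F_{\rho_x}$, and set
$$
k(u,x,t)=q_{\mu_{u,x}}'(F_{\rho_x}(t))=S_{u,x}'(t)/\rho_x(t).
$$
This function is nonnegative and jointly measurable, and it is bounded for each fixed $u$.

*Step 1: choice of an envelope.* We claim that there are a measurable $D'\subset D$ and $a\in C_c^\infty(T)$ such that
$$
\Gamma(u)=\frac12\int_{D'}\int_Ta(t)^2k(u,x,t)\,dt\,\lambda(dx)
$$
is not almost surely constant.

Suppose otherwise. By monotone convergence, $\int_{D'}\int_{T'}k$ is then almost surely constant for every $D'$ and every open interval $T'\subset T$. Put $\bar k=\int k\,d\pi_0$. By Tonelli's theorem, the finite measures with densities $k$ and $\bar k$ agree on all measurable products $X'\times D'\times T'$. Hence $k=\bar k$ almost everywhere. But $k$ determines $S_{u,x}(t)=\int_0^tk\rho_x$, and $S_{u,x}$ pushes $\rho_x$ to $\mu_{u,x}$. The model would therefore be trivial, which proves the claim.

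Multiplying $a$ by a small constant preserves the claim. Define
$$
E_n(x,t)=n^{-1}\mathbf 1_{D'}(x)\,a(t)\sin nt,\qquad h_n=\partial_tE_n .
$$
Then $h_n$ has mean zero in $t$, and $|h_n|\le\|a\|_{L^\infty}+\|a'\|_{L^\infty}$. We take this bound to be at most $b_-/2$. The rapid decay of $\hat a$ gives $\|h_n\|_{D,-s}\le C_sn^{-s}$.

*Step 2: the densities $\rho\pm h_n$ come from admissible data.* Choose $\kappa>1$ so that $\kappa^{\pm2}\sigma(y)$ take values in $\sigma(I)$. Decrease $a$ so that $\kappa^{-1}\le(\rho\pm h_n)/\rho\le\kappa$. For $c\in[\kappa^{-1},\kappa]$, consider
$$
(\sigma|_I)^{-1}\big(c\,\sigma(y)(\rho\pm h_n)/\rho\big).
$$
This function has values in $I$, and it is continuous and strictly increasing in $c$. It is at most $y$ when $c=\kappa^{-1}$ and at least $y$ when $c=\kappa$. For each $x$ there is therefore a unique $c(x)$ for which its time integral vanishes. Monotonicity makes $c(x)$ measurable. This choice defines $y_n^\pm\in Y_I$ with $P_\sigma y_n^\pm=\rho\pm h_n$.

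*Step 3: a second difference of the loss.* For a positive density $\varrho$ we have $q_\varrho(z)=\int_T\mathbf 1\{F_\varrho(t)<z\}\,dt$. Expanding $\frac12\|q_\mu-q_\varrho\|_{L^2}^2$ gives
$$
\mathcal E_\mu(\varrho)=\frac12\int_Tt^2(\mu+\varrho)\,dt+\int_TH_\mu(F_\varrho(t))\,dt,
\qquad H_\mu(z)=-\int_z^1q_\mu .
$$
Let $V_n^\pm=\Phi(\cdot\,;y_n^\pm)-\Phi(\cdot\,;y)$. The terms that are affine in $\varrho$ cancel in $V_n^++V_n^-$. Since $H_\mu''=q_\mu'$, Taylor's formula gives
$$
V_n^+(u)+V_n^-(u)=\int_D\int_{-1}^1(1-|v|)\int_TE_n^2\;q_{\mu_{u,x}}'(F_{\rho_x}+vE_n)\,dt\,dv\,\lambda(dx).
$$

The maps $F_{\rho_x}+vE_n$ are bijections from $[0,L]$ to $[0,1]$ with derivative at least $b_-/2$, and they converge uniformly to $F_{\rho_x}$. Approximating $q_{\mu_{u,x}}'$ in $L^1(0,1)$ by continuous functions shows that
$$
q_{\mu_{u,x}}'(F_{\rho_x}+vE_n)\to k(u,x,\cdot)\quad\text{in }L^1(T).
$$
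The Riemann–Lebesgue lemma and dominated convergence now yield
$$
n^2\big(V_n^+(u)+V_n^-(u)\big)\to\Gamma(u)\quad\text{for every }u. \tag{5.1}
$$

*Step 4: passage to the posterior.* For some constants $c_n^\pm$,
$$
d_{\mathrm H}(\pi^y,\pi^{y_n^\pm})=\big\|1-e^{-(\beta V_n^\pm+c_n^\pm)/2}\big\|_{L^2(\pi^y)} .
$$
Suppose that both distances are $o(n^{-2})$ along a common subsequence. The measures $\pi^y$ and $\pi_0$ are equivalent. Along a further subsequence we therefore have $n^2(\beta V_n^\pm+c_n^\pm)\to0$ $\pi_0$-almost surely, for both signs. Adding the two limits and using (5.1) shows that $\Gamma$ is almost surely constant, contrary to Step 1.

It remains to take for $y_n$ whichever of $y_n^\pm$ gives the larger distance. ∎

The theorem applies however smooth the simulated traces are. The limit at order two comes from the quadratic term in (5.1), which does not average out as the frequency grows.

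### 5.2. A Self-similar Model in Higher Dimensions

The remaining examples use *two-point models*. Take $X=\mathbb R$ and $\pi_0=\frac12(\delta_0+\delta_1)$. Prescribe $\mathcal G(0),\mathcal G(1)\in Y_I$, and extend $\mathcal G$ affinely on $[0,1]$ and by constants outside. This map is bounded and continuous, so it satisfies all the hypotheses of [5, Theorem 4.6].

All traces will be independent of $x$. Put $\mu_i=P_\sigma\mathcal G(i)$ and $\Xi=\mathcal E_{\mu_1}-\mathcal E_{\mu_0}$. Then
$$
\pi^y(\{1\})=\big(1+e^{\beta\lambda(D)\,\Xi(P_\sigma y)}\big)^{-1}.
$$
Since $\Xi$ is bounded, there is $c_0>0$ such that
$$
d_{\mathrm H}(\pi^y,\pi^{y'})\ge c_0\,|\Xi(P_\sigma y')-\Xi(P_\sigma y)|. \tag{5.2}
$$

**Theorem 5.2** (Optimality for $p\ge2$). *Let $p\ge2$, $s>3/2$ and $\theta>4/(2s+1)$. There are an interval $I$, a two-point model and data $y,y_k\in Y_I$ such that $\|P_\sigma y_k-P_\sigma y\|_{D,-s}\to0$ and*
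$$
\frac{d_{\mathrm H}(\pi^y,\pi^{y_k})}{\|P_\sigma y_k-P_\sigma y\|_{D,-s}^\theta}\to\infty .
$$
*One may take either $\sigma=\exp$, or a Lipschitz $\sigma$ equal to $1+z$ on $I$.*

*Proof.* Translations and dilations of $T$ change the norms by bounded factors and multiply $\mathcal E$ by a constant. We may thus assume that $Q=[-1,1]^p\subset T$. Put $c=1/(16\sqrt p)$, and fix an integer $M\ge2$ so large that
$$
c^p\,(M^2/c)^{\theta(s+1/2)-2}>1. \tag{5.3}
$$
This is possible because $\theta(s+1/2)>2$. Define
$$
A=\operatorname{diag}(M,M^{-1},1,\dots,1),\qquad r=c/M,\qquad B=rA^{-1},
$$
$$
R=[-cM^{-2},cM^{-2}]\times[-c,c]^{p-1}.
$$
Then $\det A=1$, and $R$ is tiled by $M^{p-2}$ translates of $BQ$.

*Step 1: a building block.* We construct $f\in C_c^\infty(\operatorname{int}Q)$ such that
$$
\mathrm{Id}+\nabla^2f>0\ \text{ on }\mathbb R^p,\qquad \tfrac12|t|^2+f(t)=\tfrac12|At|^2+\tfrac18\ \text{ on }R. \tag{5.4}
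$$
Let $\ell_i$ be the half side lengths of $R$, and note that $A_{ii}^2\ell_i\le c$. Choose smooth even functions $w_i$ on $\mathbb R$ with $w_i''>0$ and $|w_i'|\le2c$, such that $w_i(z)=\frac12A_{ii}^2z^2$ for $|z|\le\ell_i$. Put
$$
v_0(t)=\tfrac12|t|^2,\qquad v_1(t)=\tfrac18+\sum_iw_i(t_i).
$$
Then $\frac18\le v_1(t)\le\frac18+\frac18|t|$. It follows that $v_0-v_1\ge\frac1{16}$ when $|t|\ge\frac34$. On $R$ we have $|t|\le\frac1{16}$, and so $v_1-v_0\ge\frac1{16}$ there.

Let $\zeta$ be a smooth convex function with $\zeta(z)=|z|$ for $|z|\ge\frac1{16}$. Define $f$ through the regularized maximum
$$
v_0+f=\tfrac12\big(v_0+v_1+\zeta(v_0-v_1)\big).
$$
The right side equals $v_0$ for $|t|\ge\frac34$, and it equals $v_1$ on $R$. Its Hessian is
$$
\tfrac{1+\zeta'}2\nabla^2v_0+\tfrac{1-\zeta'}2\nabla^2v_1+\tfrac{\zeta''}2\,\nabla(v_0-v_1)\otimes\nabla(v_0-v_1),
$$
which is positive definite because $|\zeta'|\le1$. This proves (5.4). By compactness, $\Lambda^{-1}\le\det(\mathrm{Id}+\nabla^2f)\le\Lambda$ for some $\Lambda\ge1$.

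*Step 2: iteration.* The only cell of generation zero is $Q$. A cell $z+B^kQ$ of generation $k$ has the *core* $z+B^kR$. We tile this core by $M^{p-2}$ translates of $B^{k+1}Q$, and call these the cells of generation $k+1$. Let $\mathcal Z_k$ be the set of centers in generation $k$, and put
$$
\tau_k=(B^k)_{11}=(c/M^2)^k,\qquad \omega_k=|\mathcal Z_k|\det B^k=c^{(p-1)k}\tau_k .
$$
The cells of generation $k$ have total volume $2^p\omega_k$, and $r^{2k}=c^k\tau_k$. For $g\in C_c^\infty(\operatorname{int}Q)$ write
$$
g^{[k]}(t)=\sum_{z\in\mathcal Z_k}g(B^{-k}(t-z)),
$$
and define
$$
\phi_n=\tfrac12|t|^2+\sum_{k=0}^{n-1}r^{2k}f^{[k]} .
$$

We claim that $\nabla^2\phi_n=A^{2n}$ on the cells of generation $n$. This is clear for $n=0$. If it holds for $n$, then on a cell $z+B^nQ$ we have
$$
\nabla^2\phi_{n+1}(t)=A^n\big(\mathrm{Id}+(\nabla^2f)(B^{-n}(t-z))\big)A^n, \tag{5.5}
$$
because $r^nB^{-n}=A^n$. By (5.4) this equals $A^{2n+2}$ on the core, which proves the claim.

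Outside these cells, $\phi_{n+1}=\phi_n$. Since $\det A=1$, (5.5) shows inductively that every $\phi_n$ has a positive definite Hessian with determinant in $[\Lambda^{-1},\Lambda]$. The map $\nabla\phi_n$ is thus a diffeomorphism of $\mathbb R^p$ equal to the identity outside $Q$. It maps $T$ onto $T$, and it pushes $\rho_n=\det\nabla^2\phi_n/|T|$ to the uniform density.

We have $\|\nabla(r^{2k}f^{[k]})\|_{L^\infty}\le c^k\|\nabla f\|_{L^\infty}$, so $\phi_n$ converges in $C^1$ to a convex function $\phi$. Since $\omega_k\to0$, the sequence $\rho_n(t)$ is eventually constant for almost every $t$. Call its limit $\rho$. By dominated convergence, $\rho$ is a probability density with $\Lambda^{-1}\le|T|\rho\le\Lambda$, and $\nabla\phi$ pushes $\rho$ to the uniform density. We take
$$
\mu_0=\rho,\qquad \mu_1=1/|T|,\qquad \psi=\tfrac12|t|^2-\phi=-\sum_{k\ge0}r^{2k}f^{[k]} .
$$

*Step 3: the noise.* Fix an integer $m$ with $2m\ge\max\{s,3\}$. Put $g=(-1)^{m+1}\partial_1^{2m}f$ and $h_k=\varepsilon g^{[k]}$, where $\varepsilon>0$ satisfies $\varepsilon\|g\|_{L^\infty}\le(2\Lambda|T|)^{-1}$. Then $\rho+h_k$ is a probability density, and
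$$
(2\Lambda)^{-1}\le|T|(\rho+h_k)\le2\Lambda. \tag{5.6}
$$
We have $\|h_k\|_{L^2}\le C\omega_k^{1/2}$. Since $h_k=\pm\varepsilon\tau_k^{2m}\partial_1^{2m}f^{[k]}$, we also have $\|h_k\|_{-2m}\le C\tau_k^{2m}\omega_k^{1/2}$. Here and below, constants do not depend on $k$. By (2.1),
$$
\|h_k\|_{-1}^2\le C\tau_k^2\omega_k,\qquad \|h_k\|_{-s}\le C\tau_k^s\omega_k^{1/2}\le C\tau_k^{s+1/2}. \tag{5.7}
$$

Only the term of index $k$ in $\psi$ contributes to $\int\psi h_k$. Indeed, the earlier terms sum to a quadratic polynomial on each cell of generation $k$, and $g$ is orthogonal to such polynomials. The later terms are supported in the cores, where $h_k=0$ because $f$ is quadratic on $R$. Hence
$$
\int_T\psi h_k=-\varepsilon r^{2k}\omega_k\int fg=c_1c^k\tau_k\omega_k,
\qquad c_1=\varepsilon\|\partial_1^mf\|_{L^2}^2 .
$$
The constant $c_1$ is positive because $f$ is nonzero and compactly supported.

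Apply (4.1) to $\mathcal E_{\mu_1}$, and apply Theorem 2.2, (2.2) and (5.7) to $\mathcal E_{\mu_0}$. Since $\tau_k/c^k\to0$, we obtain for large $k$
$$
\Xi(\rho+h_k)-\Xi(\rho)\ge c_1c^k\tau_k\omega_k-C\tau_k^2\omega_k\ge\tfrac12c_1c^{pk}\tau_k^2 .
$$
By (5.7), the quotient of the left side by $\|h_k\|_{-s}^\theta$ is at least a positive constant times $c^{pk}\tau_k^{2-\theta(s+1/2)}$. This tends to infinity by (5.3).

*Step 4: realization by data.* The densities $\mu_0$, $\mu_1$ and $\rho+h_k$ all satisfy the bounds in (5.6). Let $\varrho$ be any density with these bounds.

If $\sigma=\exp$, then $\varrho$ is the normalization of $\log\varrho-|T|^{-1}\int_T\log\varrho$. This function belongs to $Y_I$ for $I=[-2\log(2\Lambda),2\log(2\Lambda)]$.

If $\sigma(z)=\max\{1+z,(2\Lambda)^{-1}\}$, then $\varrho$ is the normalization of $|T|\varrho-1$. This function belongs to $Y_I$ for $I=[(2\Lambda)^{-1}-1,2\Lambda-1]$.

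In either case we obtain $\mathcal G(0)=y$, $\mathcal G(1)$ and $y_k$ with the required normalizations. Inequality (5.2) completes the proof. ∎

**Remark 5.3.** Take the affine normalization in Theorem 5.2, with $s=2$ and $\theta=1$. The Wasserstein posterior is then not Lipschitz in $\|y-y'\|_{D,-2}$. By Proposition 4.8, the $\dot H^{-1}$ posterior of the same model is. The comparison between $W_2$ and $\dot H^{-1}$ therefore does not determine the stability of the two posteriors.

### 5.3. Nonlinear Normalization

A nonlinear $\sigma$ converts part of a rapid oscillation into a slowly varying signal, which the transport loss does not suppress.

**Theorem 5.4** (Failure for nonlinear normalizations). *Let $p\ge1$, and suppose that $\sigma$ is not affine on $I$. There are a two-point model and data $y,y_n\in Y_I$ such that*
$$
\|y_n-y\|_{D,-s}\to0\quad\text{for every }s>0,\qquad \liminf_{n\to\infty}d_{\mathrm H}(\pi^y,\pi^{y_n})>0 .
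$$

*Proof.* A continuous function that preserves midpoints is affine. Hence there are $z$ and $a>0$ with $z\pm a\in I$ and
$$
\bar\sigma:=\tfrac12\big(\sigma(z+a)+\sigma(z-a)\big)\ne\sigma(z).
$$
Choose a cube $K\subset T$ so small that $z'=-z|K|/|T\setminus K|$ lies in $I$. Let $y=z$ on $K$ and $y=z'$ elsewhere. Cut $K$ into $2n$ equal parallel slabs. Let $e_n$ alternate between $1$ and $-1$ on these slabs and vanish outside $K$. Then $y$ and $y_n=y+ae_n$ belong to $Y_I$.

We have $e_n\rightharpoonup0$ in $L^2(T)$. The embedding of $L^2(T)$ into $H^{-s}(\mathbb R^p)$ is compact for $s>0$, which gives the first assertion.

On the other hand, $\sigma(y_n)\rightharpoonup\bar\sigma\mathbf 1_K+\sigma(z')\mathbf 1_{T\setminus K}$. Thus $P_\sigma y_n$ converges in $W_2$ to the probability density $\bar\rho$ proportional to this limit. It differs from $\rho=P_\sigma y$, because the ratio of its values on and off $K$ is different.

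Fix $n_0$ with $W_2(P_\sigma y_{n_0},\bar\rho)<W_2(\rho,\bar\rho)$, and set $\mathcal G(0)=y$ and $\mathcal G(1)=y_{n_0}$. Then $\Xi(\rho)\ge0$, whereas $\Xi(P_\sigma y_n)\to\Xi(\bar\rho)<0$. The second assertion follows from (5.2). ∎

**Remark 5.5.** With $s=1$, this is a counterexample to the Wasserstein case of [5, Theorem 4.6] for every locally Lipschitz $\sigma$ that is not affine on the range of the data. The difficulty lies in the second inequality of [5, Lemma 4.2], which asserts that $P_\sigma$ is Lipschitz in $\dot H^{-1}$. Its proof places an absolute value inside the dual pairing, and this does not preserve a negative Sobolev norm. The counterexample does not concern the existence theorem of [5] or the other three losses treated there.

## 6. Conclusion

The Wasserstein Gibbs posterior is less sensitive to oscillations in the normalized data than the comparison of $W_2$ with $\dot H^{-1}$ suggests. Its Lipschitz threshold in the Sobolev scale is $H^{-2}$ for time traces and $H^{-3/2}$ for multidimensional transport. Beyond these thresholds, the optimal Hölder exponents are $2/s$ and $4/(2s+1)$. The estimates pass to the raw data for all models exactly when the normalization is affine on the range of the data.

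In one dimension the exponent is optimal for each nontrivial model. In higher dimensions it is optimal over the class of models, and the density contrast in our example depends on the exponent to be excluded. We have not determined the best exponent for a prescribed contrast.
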